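# Learning with the best subtree pattern weights for Weisfeiler-Lehman based graph kernels in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Wasserstein Weisfeiler-Lehman (WWL) kernels give each subtree pattern of a graph its own importance. Choosing the weights to maximize the margin of the final classifier is a nonconvex problem with an enormous number of variables. Existing methods replace it by a surrogate that has no guarantee for classification. In this paper, we give an algorithm that competes with all weights at once. Suppose that some nonnegative weights, of any size and on any number of patterns, separate a distribution of graphs with at most $N$ nodes with margin $1/R$. The algorithm then learns the distribution in time $(NR)^{O(m)}$, where $m=O(\log R\,(\log\log R)^3)$, from a sample whose size is logarithmic in $N$. The exponent is optimal for statistical query algorithms up to the $\log\log R$ factors, and regression with any fixed kernel needs $N^{\Omega(\log R)}$ examples. The proof rests on a new approximation theorem: on a union of $k$ balls of radius $\log k$, a weighted Laplacian kernel has sandwiching polynomials of degree nearly $\log k$. The results also apply to Laplacian kernels on $\mathbb R^d$ with one learned bandwidth per coordinate.

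## 1 Introduction

Molecules, proteins and networks are commonly modeled as graphs, and graph kernels are a standard tool for classifying them. Some of the most successful kernels compare the subtree patterns found by the Weisfeiler-Lehman (WL) labeling scheme [21]. The WWL kernel [23] computes a Wasserstein distance between the patterns of two graphs and exponentiates it.

These kernels treat all patterns alike, although a class label often depends on only some of them. Nguyen, Nguyen and Mamitsuka [18] therefore attached a weight to every pattern in the WWL kernel, with the aim of learning the weights best suited to the task. Their method minimizes a convex loss on pairs of graphs, keeps the weights close to one, and then trains a support vector machine. Their generalization bound concerns the pairwise loss. It does not bound the classification error, and it does not compare the result with the best weights. This leaves the motivating question open:

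> If some weighting of the subtree patterns makes a classification problem easy, can the problem be learned efficiently without knowing that weighting?

There are two obstacles. The margin is not a concave function of the weights. Also, the number of weights is huge, and it is infinite if the set of node labels is.

We answer the question for separable data, with no other assumption on the distribution and no constraint on the size of the weights. Let the graphs have at most $N$ nodes, let the best weighted kernel have margin $1/R$, and put $m=O(\log R\,(\log\log R)^3)$.

1. **Structure.** The data are separated by a polynomial of degree $m$ in tests of the form "pattern $\sigma$ has frequency at least $\theta$" (Theorem 6). Degree $\log_2R$ is necessary.
2. **Algorithm.** Boosting conjunctions of $m$ tests reaches error $\epsilon$ in time $(NR)^{O(m)}\mathrm{poly}(1/\epsilon)$ from $R^{O(m)}\,\tilde O(\log N/\epsilon)$ examples (Theorem 9). Neither bound depends on the number of patterns or of WL iterations. Without a time limit, $\tilde O(R^8\log N/\epsilon)$ examples suffice.
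3. **Lower bounds.** Statistical query algorithms have complexity $N^{\Omega(\log R)}$, and regression with a fixed kernel needs $N^{\Omega(\log R)}$ examples (Theorem 12).

In particular, every constant margin is learnable in polynomial time, and a margin of $1/\mathrm{poly}(N)$ is learnable in quasi-polynomial time.

Section 2 reviews weighted WWL kernels and earlier work. Section 3 formulates the problem and gives the algorithm. Section 4 proves the guarantees, and Section 5 proves the lower bounds. Section 6 discusses limitations and open questions.

## 2 Related work

We consider binary classification from examples $(G_i,y_i)$, $i=1,\dots,n$, drawn independently from an unknown distribution $\mathcal P$. The class labels are $\pm1$. Each graph has discrete node labels and at most $N$ nodes. We assume $n,N\ge2$.

### 2.1 Weighted Wasserstein WL kernels

Each WL iteration replaces the label of a node by a perfect hash of its label and the multiset of labels of its neighbors. Let $\Sigma^h$ be the set of labels, or *subtree patterns*, of iteration $h$. For $\sigma\in\Sigma^h$, let $\mu_G(\sigma)$ be the fraction of nodes of $G$ that receive $\sigma$. Given $H$ iterations, weights $\mathbf W=(w_\sigma)\ge0$ and $\gamma>0$, the kernel of [18] is

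$$
K_{\mathbf W}(G,G')=e^{-\gamma d_{\mathbf W}(G,G')},\qquad
d_{\mathbf W}(G,G')=b-\frac1H\sum_{h=1}^H\sum_{\sigma\in\Sigma^h}w_\sigma\min\big(\mu_G(\sigma),\mu_{G'}(\sigma)\big).
$$

The constant $b$ is chosen so that $d_{\mathbf W}\ge0$ on the graphs under consideration. Normalizing the diagonal to one gives

$$
\bar K_{\mathbf W}(G,G')=\exp\Big(-\frac{\gamma}{2H}\sum_{h=1}^H\sum_{\sigma\in\Sigma^h} w_\sigma\,|\mu_G(\sigma)-\mu_{G'}(\sigma)|\Big).
$$

For unit weights and $b=1$, both are the WWL kernel. Weights on WL labels have also been learned for assignment kernels [14] and for interpreting graph neural networks [17].

### 2.2 Learning feature weights inside a kernel

Tuning one weight per feature inside an exponential kernel is a long-standing practice [6], often called automatic relevance determination. The pseudodimension bounds of Srebro and Ben-David [22] grow with the number of free weights and provide no algorithm.

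Ruan, Liu and Jordan [20] analyze the stationary points of the nonconvex objective for the Laplacian kernel, and recover main effects and hierarchical interactions. In [11], the same authors show that gradient descent removes independent noise features without a penalty. Zhu et al. [25] analyze iterative reweighting for Gaussian and uniform inputs. All of these results restrict the distribution or the signal. Barzilai [2] gives a distribution-free separation of learned from fixed features for a class of DNF formulas.

We know of no earlier distribution-free guarantee against the best weights that avoids an exponential search.

### 2.3 Polynomials of low degree

Learning by polynomial threshold functions is a classical method; see [13] for margin problems. Our use of upper and lower polynomials follows the Bonferroni inequalities and Bazzi [3].

Any function on $k$ points of the Boolean cube agrees there with a polynomial of degree $\log_2k$. This fact is closely related to the rank of decision trees [8] and underlies partial identification [24]. For points of Hamming weight at most $Q$, Lovett and Zhang [16] bound the coefficients by $k^{O(\log Q)}$; see also [7]. These are the closest predecessors of our Lemma 4. They control a polynomial at the $k$ points, whereas we must control it on a whole ball around each point.

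Our proof also uses multiplicative weights [15] and the representation of the Laplacian kernel by random partitions [19].

**Notations:** Logarithms are natural unless a base is given. The *weight* of a polynomial is the sum of the absolute values of its coefficients. For a set $V$ and $\omega\in\mathbb R_{\ge0}^V$, we write $\rho_\omega(x,x')=\sum_v\omega_v|x_v-x'_v|$ and call $\sum_v\omega_v$ the *total mass* of $\omega$. The restriction of $x$ to $S\subseteq V$ is $x_S$, and $|x|$ is the Hamming weight of $x$.

## 3 Competing with all subtree pattern weights

### 3.1 Binary form of the weighted kernels

A *test* is a pair $v=(\sigma,\theta)$, where $\sigma\in\Sigma^h$ for some $1\le h\le2N$, and $\theta\in(0,1]$ is a fraction with denominator at most $N$. Put $x_v(G)=1$ if $\mu_G(\sigma)\ge\theta$, and $x_v(G)=0$ otherwise. A graph passes at most $2N\cdot N\cdot N^2=2N^4$ tests. On a finite sample, we ignore the tests that no graph passes.

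**Lemma 1.** *For all $H,\mathbf W,\gamma$ there is $\omega\ge0$ such that, with $x=x(G)$ and $x'=x(G')$,*

$$
\bar K_{\mathbf W}(G,G')=e^{-\rho_\omega(x,x')},\qquad K_{\mathbf W}(G,G')=\exp\Big(-\gamma b+2\sum_v\omega_vx_vx'_v\Big).
$$

*Proof.* WL refinement on the disjoint union of two graphs is stable before iteration $2N$. So the patterns of any later iteration are in bijection with those of iteration $2N$, and their weights can be added to the weights of the latter. Let $0=\theta_0<\theta_1<\dots$ be the fractions in $[0,1]$ with denominator at most $N$. Set $\omega_{(\sigma,\theta_i)}=\frac{\gamma}{2H}w_\sigma(\theta_i-\theta_{i-1})$, where $w_\sigma=0$ beyond iteration $H$. Both formulas follow by telescoping over $i$. ∎

### 3.2 Formulation of the learning problem

**Definition 1.** Let $R\ge3$. A distribution or a sample is *$R$-separable* if, for some $H,\mathbf W,\gamma,b$, there is a function $f$ of norm at most $R$ in the reproducing kernel Hilbert space of $K_{\mathbf W}$ or of $\bar K_{\mathbf W}$ such that $yf(G)\ge1$ almost surely. It is *$R$-separable with intercept* if $y(f(G)+\beta)\ge1$ almost surely for some $\beta\in\mathbb R$ and some such $f$ in the space of $K_{\mathbf W}$.

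The learner knows only $N$ and $R$. Without an intercept, it suffices to treat $\bar K_{\mathbf W}$. Indeed, dividing $f(G)$ by $\sqrt{K_{\mathbf W}(G,G)}\le1$ maps the first space isometrically onto the second, and does not decrease the margin.

### 3.3 A boosting algorithm over conjunctions of tests

The algorithm is AdaBoost [9] with a fixed step size. It does not search over $\mathbf W$.

**Algorithm 1.** *Input:* the sample, a degree $m$ and a number $\Lambda\ge1$.

1. Run $2N$ WL iterations on the sample. List every conjunction of at most $m$ tests that holds in some training graph, including the empty conjunction.
2. Set $F=0$. Repeat $T=\lceil4\Lambda^2\log(2n)\rceil$ times:
   - Choose a listed conjunction $\psi$ and a sign $\alpha$ maximizing $\sum_ie^{-y_iF(G_i)}\,y_i\,\alpha\,\psi(G_i)$.
   - Replace $F$ by $F+\alpha\psi/(2\Lambda)$.
3. Output $\operatorname{sign}F$.

The list has at most $n(2N^4+1)^m$ entries. The main task is to show that a small $m$ suffices.

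## 4 Theoretical Guarantees: A Bound on the Classification Error

We first reduce to a classifier with few support vectors and small total mass (Lemmas 2 and 3). We then approximate the kernel near the support vectors (Lemma 4 and Theorem 5). This gives a separating polynomial (Theorem 6), from which the error bound follows (Theorem 9). The lemmas are proved in the appendix.

### 4.1 Basic setup: the margin controls the weights

The first lemma is the usual consequence of the perceptron bound [10].

**Lemma 2.** *Let a sample containing both classes be $R$-separable, with or without intercept, using the kernel $K$. Then there are $k\le8R^2$ training graphs $A_j$, signs $\alpha_j$ and a number $|\beta|\le k$ such that*

$$
y_i\Big(\beta+\sum_{j=1}^k\alpha_jK(A_j,G_i)\Big)\ge1\qquad\text{for all }i.
$$

*Without an intercept, $\beta=0$.*

The next lemma shows that a margin makes a norm constraint on the weights unnecessary.

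**Lemma 3.** *Let $V$ be finite, $a_1,\dots,a_k\in\{0,1\}^V$, $\alpha_j=\pm1$ and $\omega\ge0$. There is $\omega'\ge0$ of total mass at most $k^2\log(4k^2)$ with the following property. Whenever $y=\pm1$ and $y\sum_j\alpha_je^{-\rho_\omega(x,a_j)}\ge1$, we have*

$$
y\sum_j\alpha_je^{-\rho_{\omega'}(x,a_j)}\ge\frac12\qquad\text{and}\qquad\min_j\rho_{\omega'}(x,a_j)\le\log k.
$$

Thus all the data lie in $k$ balls of radius $\log k$, in a metric unknown to the learner.

### 4.2 Sandwiching polynomials on a union of balls

The following lemma is the core of the paper. It approximates a conjunction near a family of centers. Its error bound depends on the Hamming weight of each center separately.

**Lemma 4.** *Let $L\ge2$ and $M\ge400L^2$. Let $U$ be a finite set and $A$ a finite nonempty family of vectors in $\{0,1\}^U$, with repetitions allowed. For $c\in A$, let $q_c\ge\log M$ and $\phi_c>0$ satisfy*

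$$|c|\le e^{q_c}/M,\qquad\sum_{c\in A}\phi_c\le1.$$

*Then for every integer $j\ge0$ there are polynomials $p^-,p^+$ of degree at most $j$ and weight at most $(2+|U|)^j$ such that $p^-(x)\le\mathbb 1[x=0]\le p^+(x)$ on $\{0,1\}^U$, and*

$$
p^+(x)-p^-(x)\le M^{u}\,\phi_c^{-q_c}\,M^{-j/(48L)} \tag{1}
$$

*whenever $x$ is at Hamming distance $u\le e^L$ from some $c\in A$.*

With uniform $\phi$, the factor $\phi_c^{-q_c}$ is large for distant centers. A single application of the lemma would need degree about $\log^2|A|$ to overcome it. We instead write the kernel as a product of a few factors, one for each distance scale. At a distant center, one factor is approximated so accurately that it cancels the errors of all the others.

**Theorem 5.** *There is an absolute constant $\ell_0\geq 2$ such that the following holds for all $\lambda\ge\ell\ge\ell_0$. Let $V$ be finite, and let $\omega\ge0$ have total mass at most $e^\lambda$. Let $a\in\{0,1\}^V$, and let $A\subseteq\{0,1\}^V$ with $1\le|A|\le e^\ell$. Then there are polynomials $P^-,P^+$ of degree at most $m=O(\ell\log^3\lambda)$ and weight $e^{O(\lambda m)}$ such that*

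$$
P^-(x)\le e^{-\rho_\omega(x,a)}\le P^+(x)\qquad\text{for all }x\in\{0,1\}^V,
$$

*and $P^+(x)-P^-(x)\le e^{-2\ell}$ whenever $\rho_\omega(x,c)\le\ell$ for some $c\in A$.*

*Proof.* Complementing coordinates changes the weight by a factor of at most $2^m$, so we may assume $a=0$. Write $\rho=\rho_\omega$. We use freely that $\lambda\ge\ell_0$ is large. Set

$$
L=5\log\lambda,\qquad \tau=e^L/2=\lambda^5/2,\qquad J=\lceil\log_2\lambda\rceil\le L,\qquad t=16L\ell .
$$

For $1\le i\le J$, put $M_i=\exp(2^iL)$ and $s_i=1/M_i$. Put $M_0=400L^2$ and $s_0=1-\sum_{i\ge1}s_i\in(0,1]$. Then

$$
e^{-\rho(x,0)}=\prod_{i=0}^JE_i(x),\qquad E_i(x)=e^{-s_i\rho(x,0)}.
$$

We approximate $E_i$ with degree $j_i=\lceil48L(t+\ell+M_is_i\ell)\rceil$. Here $j_0=O(\ell L^3)$, and $j_i=O(\ell L^2)$ for $i\ge1$. Hence $m=\sum_ij_i=O(\ell L^3)$, and every $j_i\le\lambda^2$.

For $c\in A$, put $Q_c=2\rho(c,0)+\tau\le e^{2\lambda}$. We use two standard bounds for a sum $X$ of independent Bernoulli variables with mean at most $\nu$:

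$$
\mathbb E\,M^X\le e^{(M-1)\nu}\quad(M\ge1),\qquad \Pr[X>2\nu+z]\le e^{-z}\quad(z\ge0). \tag{2}
$$

The second follows from the first with $M=e$.

*Step 1: one factor.* Fix $i$. Put each $v\in V$ into a random set $S$ independently, with probability $1-e^{-s_i\omega_v}\le s_i\omega_v$. Then $E_i(x)=\Pr[x_S=0]$.

Call $S$ *good* if $|S|\le2e^\lambda+\tau$ and $|c_S|\le Q_c$ for all $c\in A$. By (2), $S$ fails to be good with probability at most $(e^\ell+1)e^{-\tau}$.

For good $S$, apply Lemma 4 on $U=S$ with

$$M=M_i,\qquad j=j_i,\qquad\phi_c=1/|A|,\qquad q_c=\log(M_iQ_c).$$

For the other $S$, take $p^-=0$ and $p^+=1$. In either case the weights are at most $e^{2\lambda j_i}\le e^{2\lambda^3}$. Averaging over $S$ gives polynomials $p_i^-\le E_i\le p_i^+$ of degree at most $j_i$ and weight at most $e^{2\lambda j_i}$. Let $\Delta_i=p_i^+-p_i^-$.

Now fix $x$ and $c\in A$ with $\rho(x,c)\le\ell$, and write $Q=Q_c$. The Hamming distance $u$ between $x_S$ and $c_S$ has mean at most $s_i\ell$. By (2), $\mathbb E\,M_i^u\le e^{M_is_i\ell}$ and $\Pr[u>e^L]\le e^{-\tau}$. Also $\phi_c^{-q_c}\le(M_iQ)^\ell$. Therefore (1) and the choice of $j_i$ give

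$$
\begin{aligned}
\Delta_i(x)&\le e^{M_is_i\ell}(M_iQ)^\ell M_i^{-j_i/(48L)}+\big(e^\ell+1+2e^{2\lambda^3}\big)e^{-\tau}\\
&\le Q^\ell M_i^{-t}+e^{-\lambda^4}.
\end{aligned}\tag{3}
$$

*Step 2: the product.* Define

$$
P^+=\prod_{i=0}^Jp_i^+,\qquad\Gamma=\sum_{i=0}^J\Delta_i\prod_{l\ne i}p_l^+,\qquad P^-=P^+-\Gamma.
$$

Since $0\le E_i\le p_i^+\le E_i+\Delta_i$, telescoping gives $0\le P^+-\prod_iE_i\le\Gamma$ on the whole cube. So $P^-$ and $P^+$ sandwich the kernel. Their degree is at most $m$ and their weight is $e^{O(\lambda m)}$. It remains to bound $\Gamma(x)$ for the point $x$ of Step 1.

Suppose first that $Q<e^{4L}$. By (3), $\Delta_i(x)\le2e^{-12L\ell}$ for every $i$, and hence $p_i^+(x)\le2$. Therefore

$$\Gamma(x)\le(J+1)2^{J+1}e^{-12L\ell}\le e^{-2\ell}.$$

Suppose now that $Q\ge e^{4L}=M_1^2$. Since $Q\le e^{2\lambda}<M_J^4$, there is $1\le i\le J$ with $M_i^2\le Q<M_i^4$. We have

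$$\rho(x,0)\ge\frac{Q-\tau}2-\ell\ge\frac Q4,$$

so $E_i(x)\le e^{-M_i/4}\le e^{-\lambda^4}$. Moreover,

$$Q^\ell M_i^{-t}\le Q^{\ell-4L\ell}\le Q^{-3L\ell},\qquad e^{-\lambda^4}\le Q^{-3L\ell},$$

where the second inequality uses $\log Q\le2\lambda$. By (3), both $\Delta_i(x)$ and $p_i^+(x)$ are at most $3Q^{-3L\ell}$. For $l\ne i$, (3) shows that both $\Delta_l(x)$ and $p_l^+(x)$ are at most $3Q^\ell$. Each term of $\Gamma$ has exactly one factor for each index, and $J\le L$. Therefore

$$
\Gamma(x)\le(J+1)3^{J+1}Q^{J\ell-3L\ell}\le e^{-2\ell}.\qquad∎
$$

### 4.3 Separation by a polynomial of low degree

**Theorem 6.** *Every finite $R$-separable sample has a polynomial $P$ in the tests with $y_iP(x(G_i))\ge1$ for all $i$, of degree at most*

$$m=O\big(\log R\,(\log\log R)^3\big)$$

*and weight $R^{O(m)}$. For a sample that is $R$-separable with intercept, the same holds with $m=O(\log R\,(\log\log(NR))^3)$ and weight $(NR)^{O(m)}$.*

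*Proof.* If only one class occurs, a constant polynomial works. Otherwise apply Lemmas 1 and 2. Put $a_j=x(A_j)$ and $A=\{a_1,\dots,a_k\}$.

*Without intercept.* We may take $K=\bar K_{\mathbf W}$. Let $\omega'$ be given by Lemma 3, and set

$$\ell=\lambda=\max\{\ell_0,\ \log(k^2\log(4k^2))\}=O(\log R).$$

Every example is within $\rho_{\omega'}$-distance $\ell$ of $A$. Let $P_j^+$ be the upper polynomial of Theorem 5 for $\omega'$ and $a=a_j$. On the sample, replacing each $e^{-\rho_{\omega'}(x,a_j)}$ by $P_j^+(x)$ changes the classifier by at most $ke^{-2\ell}\le1/4$. So $P=4\sum_j\alpha_jP_j^+$ works.

*With intercept.* By reversing all signs if necessary, assume $\beta\le0$. Then each positive example $G$ has some $j$ with $\bar K_{\mathbf W}(A_j,G)\ge K_{\mathbf W}(A_j,G)\ge1/k$. So it is within $\rho_\omega$-distance $\log k$ of $A$. Negative examples may lie anywhere.

By Lemma 1,

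$$
K_{\mathbf W}(A_j,G)=\kappa_j\exp\Big(-\sum_v2\omega_va_{j,v}\,|x_v-a_{j,v}|\Big),\qquad\kappa_j=K_{\mathbf W}(A_j,A_j)\le1.
$$

Put $\omega^j_v=a_{j,v}\min(2\omega_v,\log(4k))$. This truncation changes the exponential by at most $1/(4k)$. Hence

$$g=\beta+\sum_j\alpha_j\kappa_j\,e^{-\rho_{\omega^j}(\cdot,a_j)}$$

satisfies $yg\ge3/4$ on the sample. Each $\omega^j$ has total mass at most $2N^4\log(4k)$, and each positive example is within $\rho_{\omega^j}$-distance $2\log k$ of $A$.

Apply Theorem 5 to each pair $(\omega^j,a_j)$, with $\ell=\max\{\ell_0,2\log k\}$ and $\lambda=\max\{\ell,\log(2N^4\log(4k))\}$. In $g$, replace the $j$th exponential by its lower polynomial if $\alpha_j=1$, and by its upper polynomial otherwise. The result is at most $g$ everywhere, so it is at most $-3/4$ on negative examples. On positive examples it is at least $3/4-ke^{-2\ell}\ge1/2$. Doubling it gives $P$. ∎

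### 4.4 Bound on the classification error

We use the following classical result.

**Theorem 7** (Blumer et al. [5]). *Suppose that a class of classifiers induces at most $\Pi$ labelings on any $2n$ points, and let $\epsilon n\ge8$. The probability that some classifier in the class fits $n$ independent examples but has error greater than $\epsilon$ is at most $2\Pi\,2^{-\epsilon n/2}$.*

**Lemma 8.** *Run step 2 of Algorithm 1 on a list of conjunctions, each of at most $m$ tests or negated tests. Suppose that, almost surely, some linear combination $P$ of the listed conjunctions has $y_iP(G_i)\ge1$ for all $i$, with absolute coefficients summing to at most $\Lambda$. Then $y_iF(G_i)\ge\log2$ for all $i$. With probability at least $1-\delta$, the error of $\operatorname{sign}F$ is*

$$
O\Big(\frac{\Lambda^2m\log n\,\log(nN)+\log(1/\delta)}{n}\Big).
$$

We can now prove the main result.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\mathcal P$ be any $R$-separable distribution. Run Algorithm 1 with*

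$$m=\lceil C\log R\,(\log\log R)^3\rceil,\qquad\Lambda=R^{Cm}.$$

*It takes $n^{O(1)}(NR)^{O(m)}$ arithmetic operations, and with probability at least $1-\delta$,*

$$
\Pr_{(G,y)\sim\mathcal P}[\operatorname{sign}F(G)\ne y]\le\frac{R^{O(m)}\log n\,\log(nN)+O(\log(1/\delta))}{n}.
$$

*If $\mathcal P$ is $R$-separable with intercept, take $m=\lceil C\log R\,(\log\log(NR))^3\rceil$ and $\Lambda=(NR)^{Cm}$. The same conclusions then hold with $(NR)^{O(m)}$ in place of $R^{O(m)}$.*

*Proof.* Every monomial of the polynomial in Theorem 6 is a conjunction of at most $m$ tests. Those that vanish on the sample can be deleted, and the rest are listed in step 1. Lemma 8 gives the error bound. The running time follows from the length of the list and the value of $T$. ∎

**Corollary 10.** *With no limit on running time, an $R$-separable distribution can be learned, with probability at least $1-\delta$, to error*

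$$O\Big(\frac{R^8\log R\,\log n\,\log(nN)+\log(1/\delta)}n\Big).$$

*Proof.* Take $\omega'$ from Lemma 3. Put each test $v$ into $S$ independently with probability $1-e^{-\omega'_v}$, so that $e^{-\rho_{\omega'}(x,a_j)}=\Pr[x_S=(a_j)_S]$. By (2), discarding the sets of size greater than $2k^2\log(4k^2)+\log(4k)$ changes each probability by at most $1/(4k)$. After multiplying the classifier by 4, the hypothesis of Lemma 8 holds for the list of all conjunctions of $O(R^4\log R)$ tests or negated tests, with $\Lambda=32R^2$. ∎

**Corollary 11.** *Suppose that a distribution on $\mathbb R^d\times\{\pm1\}$ satisfies $yf(\xi)\ge1$ almost surely, where $f$ has norm at most $R$ for a kernel $\exp(-\sum_lw_l|\xi_l-\xi'_l|)$ with unknown $w\ge0$. Then the first error bound of Theorem 9 holds with $d$ in place of $N$, for an algorithm that takes $(ndR)^{O(m)}$ operations.*

*Proof.* Use the at most $nd$ tests $\mathbb 1[\xi_l\ge\theta]$ in which $\theta$ is a value of coordinate $l$ in the sample. On the sample, the kernel has the form $e^{-\rho_\omega}$ by telescoping, so the first part of Theorem 6 applies. On any $2n$ points, threshold tests have at most $d(2n+1)$ distinct restrictions. The proof of Lemma 8 goes through with this count. ∎

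**Remark (a learned valid kernel).** The output also defines importance weights. Give weight $1/r$ to each of the $r\le mT$ tests that occur in $F$, and weight zero to the others. The kernel $e^{-\rho_\omega}$ is then a tensor product of kernels on $\{0,1\}$ with off-diagonal entry $q=e^{-1/r}$. In each factor,

$$\|1\|^2=\frac2{1+q}\le e^{1/r},\qquad\|x_v\|^2=\frac1{1-q^2}\le2r.$$

So every conjunction in $F$ has squared norm at most $e(2r)^m$. Since $y_iF(G_i)\ge\log2$, the learned kernel separates the sample with margin $(mT)^{-O(m)}$.

## 5 Lower bounds on synthetic data

For $z\in\{0,1\}^N$, let $G_z$ consist of $N$ isolated nodes, where node $i$ has label $(i,z_i)$. Let $z$ be uniform. Fix $2\le j\le N$, and put $R=2^j$ and $D=\binom Nj$. The targets are the $D$ parities $\chi_I(G_z)=(-1)^{\sum_{i\in I}z_i}$ with $|I|=j$. If $N\ge j^2$, then $D\ge N^{(\log_2R)/2}$.

A statistical query learner asks for expectations of functions $\varphi(G,y)\in[-1,1]$, and receives them up to an additive tolerance. The arguments for parts 3 and 4 below are standard [4, 12]. We include them to show that our upper bounds are nearly sharp.

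**Theorem 12.** *For these graphs and targets:*

1. *Every target is $R$-separable.*
2. *A polynomial in the tests that has the sign of a target has degree at least $\log_2R$.*
3. *A learner that reaches error at most $1/4$ on every target with probability at least $2/3$, using queries of tolerance $\eta$, makes at least $\eta^2(2D/3-4)$ queries.*
4. *Let $K$ be any kernel chosen without the class labels. Any predictor in the span of $1,K(G_1,\cdot),\dots,K(G_n,\cdot)$ has squared loss at least $1-(n+1)/D$, on average over the targets.*

*Proof.* (1) Take $H=\gamma=1$ and $b=j\log2$. For $i\in I$, give weight $N\log2$ to the patterns arising from $(i,0)$ and $(i,1)$, and give weight zero to all other patterns. Then

$$K_{\mathbf W}(G_z,G_{z'})=2^{-|\{i\in I:\,z_i\ne z'_i\}|}.$$

On $\{0,1\}^I$, this kernel matrix has least eigenvalue $2^{-j}$. So every $\pm1$-valued function of $z_I$ has squared norm at most $2^j\cdot2^j=R^2$.

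(2) Each test depends on at most one bit of $z$. So a polynomial of degree less than $j$ is orthogonal to $\chi_I$, and cannot have its sign everywhere.

(3) Write a query as $\varphi_0(G)+y\varphi_1(G)$, with $|\varphi_1|\le1$. Answer $\mathbb E\varphi_0$ whenever this answer is within tolerance. The targets are orthonormal, so by Bessel's inequality it is within tolerance for all but $\eta^{-2}$ of them. The same inequality shows that one classifier has error at most $1/4$ on at most four targets. Hence, for each value of its random seed, a learner making $q$ queries succeeds on at most $q\eta^{-2}+4$ targets. Averaging over the seed gives the claim.

(4) Given the training graphs, the span has dimension at most $n+1$ and does not depend on the target. The squared norms of the projections of the $D$ orthonormal targets onto it sum to at most $n+1$. ∎

Part 2 shows that the degree in Theorem 6 is optimal up to $(\log\log R)^3$. Boosting can be carried out with statistical queries [1]. So when there are $\mathrm{poly}(N)$ patterns, as here, the statistical query complexity for constant error is $(NR)^{O(m)}$, and part 3 nearly matches this.

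Part 4 quantifies the value of learning pattern importance. For fixed $R$, Algorithm 1 needs $\tilde O(\log N)$ examples, while regression with any fixed kernel needs $\Omega(N^{\log_2R})$.

With an intercept, a polynomial dependence of the sample size on $N$ is unavoidable. To see this, weight only the patterns arising from $(i,1)$ with $i\in I$, as in part 1, and take $b=|I|\log2$. Then $4K_{\mathbf W}(G_{(1,\dots,1)},\cdot)-3$ represents $\bigwedge_{i\in I}z_i$ with $R=4$, for every $I\subseteq\{1,\dots,N\}$. These conjunctions have VC dimension $N$.

## 6 Conclusion and Discussion

We showed that one algorithm learns every classification problem that some weighted WWL kernel separates with a margin. Its running time is quasi-polynomial, and its exponent is nearly optimal among statistical query algorithms. The reason is geometric. A margin confines the data to a few balls, and on a few balls the Laplacian kernel behaves like a polynomial of nearly logarithmic degree.

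The results have three limitations. First, they assume separable data. Competing with the best soft margin under arbitrary label noise remains open. Second, the algorithm does not recover the optimal $\mathbf W$. It returns a vote over short rules about pattern frequencies, and the kernel derived from this vote has a smaller margin. Third, the constants are large, so the algorithm is not proposed as a practical replacement for the method of [18].

It would also be interesting to remove the factor $(\log\log R)^3$, and to obtain the sample size of Corollary 10 within the running time of Theorem 9.

## A Appendices

### A.1 Proof of Lemma 2

Without an intercept, put $K'=K$ and $f'=f$. With an intercept $\beta^*$, put $K'=K+1$ and $f'=f+\beta^*$. Since $|f|\le R$ and both classes occur, $|\beta^*|\le R$. In either case, $K'(G,G)\le2$ and $\|f'\|_{K'}^2\le2R^2$.

Start from $g=0$. While some example has $y_ig(G_i)<1$, add $y_iK'(G_i,\cdot)$ to $g$. Each update increases $\langle g,f'\rangle$ by at least 1 and $\|g\|^2$ by at most 4. After $k$ updates, the Cauchy-Schwarz inequality gives $k^2\le4k\cdot2R^2$. So the process stops with $k\le8R^2$, and $g$ has the required form. ∎

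### A.2 Proof of Lemma 3

Put $r=\log(4k^2)$ and $\rho=\rho_\omega$. Define $\eta_{ij}=\min\{1,r/\rho(a_i,a_j)\}$, with $\eta_{ij}=1$ at distance zero, and

$$
\omega'_v=\omega_v\max\{\eta_{ij}:a_{i,v}\ne a_{j,v}\}.
$$

The maximum of the empty set is taken to be zero. Then $\omega'\le\omega$, and the total mass of $\omega'$ is at most $\sum_{i<j}\eta_{ij}\rho(a_i,a_j)\le k^2r$. Write $\rho'=\rho_{\omega'}$.

Let $(x,y)$ satisfy the hypothesis. Some term of the sum is at least $1/k$, so some $i$ has $\rho'(x,a_i)\le\rho(x,a_i)\le\log k$. Call $j$ *near* if $\rho(a_i,a_j)\le r$, and *far* otherwise.

If $j$ is far, then $\rho'(a_i,a_j)\ge r$. Hence

$$\rho(x,a_j)\ge\rho'(x,a_j)\ge r-\log k=\log(4k).$$

So the far terms contribute at most $1/4$ in absolute value, under either metric. In particular, the near terms contribute at least $3/4$ to $y\sum_j\alpha_je^{-\rho(x,a_j)}$.

If $j$ is near, then $\omega'=\omega$ on every coordinate where $a_i$ and $a_j$ differ. Hence

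$$\rho(x,a_j)-\rho'(x,a_j)=\rho(x,a_i)-\rho'(x,a_i)\ge0.$$

Passing from $\rho$ to $\rho'$ therefore multiplies all near terms by the same factor, which is at least 1. The new margin is at least $3/4-1/4=1/2$. ∎

### A.3 Proof of Lemma 4

Write $\vartheta=M^{-1/(48L)}$. We use induction on $j$, simultaneously for all $U$, $A$, $q$ and $\phi$. Restricting the centers to a subset of $U$ preserves the hypotheses. For $j=0$, take $p^-=0$ and $p^+=1$.

Let $j\ge1$. Define

$$
\zeta=\sum_c\phi_c\frac{\log M}{q_c},\qquad g_v(z)=\sum_c\phi_c\,c_v\min\{z/q_c,1\},
$$

and put

$$z_v=\sup\{z\ge0:g_v(z)\le\zeta/6\}\in(0,\infty],\qquad r_{v,c}=c_v\min\{z_v,q_c\}.$$

Each $g_v$ is continuous and nondecreasing, so

$$
\sum_c\phi_c\frac{r_{v,c}}{q_c}\le\frac\zeta6,\qquad\text{with equality if }z_v<\infty. \tag{4}
$$

Put $Y=\sum_{v\in U}e^{-z_v}$. If $Y$ is small, we take one step of inclusion-exclusion. If $Y$ is large, we factor out a random literal.

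**Case 1: $Y\le1/M$.** Order $U$, and let $U_v$ be the set of coordinates before $v$. Then

$$
\mathbb 1[x=0]=1-\sum_{v\in U}x_v\,\mathbb 1[x_{U_v}=0].
$$

For each $v$, define

$$
\phi^v_c=\phi_c\exp\Big(\frac{r_{v,c}-\frac12\log M}{q_c}\Big).
$$

For $y\in[0,1]$ and $s\in[0,1/2]$, we have $e^{y-s}\le1+2y-\frac23s$. With (4), this gives

$$\sum_c\phi_c^v\le\sum_c\phi_c+\frac\zeta3-\frac\zeta3\le1.$$

Let $p_v^\pm$ be the polynomials of degree at most $j-1$ given by induction for $U_v$ and $\phi^v$. Put

$$p^\pm=1-\sum_vx_v\,p_v^\mp.$$

These sandwich $\mathbb 1[x=0]$ and satisfy the degree and weight bounds.

Let $x$ be at distance $u\le e^L$ from $c$, and let $u_v\le u$ be their distance on $U_v$. By induction,

$$
p^+(x)-p^-(x)\le\phi_c^{-q_c}\,\vartheta^{j-1}M^{1/2}\sum_{v:\,x_v=1}M^{u_v}e^{-r_{v,c}}.
$$

We split the last sum in two.

- If $x_v=1$ and $c_v=0$, then $x$ and $c$ disagree at $v$. These coordinates have distinct values of $u_v$ in $\{0,\dots,u-1\}$. They contribute at most $2M^{u-1}$.
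- The coordinates with $c_v=1$ contribute at most $M^u(Y+|c|e^{-q_c})\le2M^{u-1}$.

Since $M\ge1600$, we have $4M^{-1/2}\le\vartheta$, and (1) follows.

**Case 2: $Y>1/M$.** Let $\pi_v=e^{-z_v}/Y$. This is a probability distribution supported on coordinates with $z_v<\infty$, and all sums over $v$ below run over its support. We have

$$
\mathbb 1[x=0]=\sum_v\pi_v(1-x_v)\,\mathbb 1[x_{U\setminus\{v\}}=0].
$$

Put $\kappa=(\log M)/(24L)$, so that $\vartheta=e^{-\kappa/2}$. For each $v$, define

$$
\phi^v_c=\phi_c\exp\Big(\frac{\kappa-r_{v,c}/L}{q_c}\Big).
$$

For $s,y\in[0,1]$, we have $e^{s-y}\le1+2s-y/2$. With the equality in (4), this gives

$$\sum_c\phi_c^v\le\sum_c\phi_c+\frac\zeta{12L}-\frac\zeta{12L}\le1.$$

Let $p_v^\pm$ be the polynomials of degree at most $j-1$ given by induction for $U\setminus\{v\}$ and $\phi^v$. Put

$$p^\pm=\sum_v\pi_v(1-x_v)\,p_v^\pm.$$

Again these sandwich $\mathbb 1[x=0]$ and satisfy the degree and weight bounds.

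Let $x$ be at distance $u\le e^L$ from $c$. Only coordinates with $x_v=0$ contribute to $p^+(x)-p^-(x)$. Let $B$ be the set of those with $c_v=1$, so that $|B|\le u$. Deleting a coordinate of $B$ lowers the distance to $u-1$. For the other contributing coordinates, $r_{v,c}=0$. By induction,

$$
p^+(x)-p^-(x)\le\phi_c^{-q_c}\,\vartheta^{j-1}e^{-\kappa}M^u\Big(1+\frac1M\sum_{v\in B}\pi_ve^{z_v/L}\Big).
$$

By Jensen's inequality,

$$
\sum_{v\in B}\pi_ve^{z_v/L}\le\Big(\sum_{v\in B}\pi_ve^{z_v}\Big)^{1/L}=\Big(\frac{|B|}{Y}\Big)^{1/L}\le(Me^L)^{1/L}\le e\sqrt M.
$$

Finally, $M\ge400L^2\ge1600$ gives

$$\frac e{\sqrt M}\le\frac e{20L}\le\frac{\log M}{48L}=\frac\kappa2.$$

Hence $e^{-\kappa}(1+e/\sqrt M)\le e^{-\kappa/2}=\vartheta$, and (1) follows. ∎

### A.4 Proof of Lemma 8

In any round, let $\pi_i\propto e^{-y_iF(G_i)}$ be a probability distribution on the sample. Since $\sum_i\pi_iy_iP(G_i)\ge1$, some signed conjunction in the list has correlation at least $1/\Lambda$ with the labels under $\pi$.

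We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. So the round multiplies $\sum_ie^{-y_iF(G_i)}$ by at most

$$1-\frac1{2\Lambda^2}+\frac1{4\Lambda^2}=1-\frac1{4\Lambda^2}.$$

This sum starts at $n$, so after $T$ rounds it is at most $1/2$. Hence $y_iF(G_i)\ge\log2$ for all $i$.

Any $2n$ graphs together pass at most $4nN^4$ tests, and all other tests vanish on them. So tests and negated tests have at most $8nN^4+2$ distinct restrictions to these graphs, including the constant 1. The output is determined by $T$ signed conjunctions, so the possible outputs induce at most

$$\Pi=\big(2(8nN^4+2)^m\big)^T$$

labelings. Theorem 7 gives the error bound. ∎
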